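\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\blocks}[2]{\mathcal{B}_{#1}(#2)}
\newcommand{\hin}{h_{\mathrm{in}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\Podd}{P_{\mathrm{odd}}}

\begin{document}

\title{On normality and incompressibility beyond shifts of finite type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \'Alvarez and Carton characterized the normal sequences of a shift of
  finite type as those that no bounded-to-one transducer compresses inside
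  the shift.  We study how far this extends among shifts with positive
  entropy and a unique measure of maximal entropy.  It holds when the
  language of the shift is context-free, and when blocks can be joined
  across gaps of bounded length.  The latter condition is sharp.  For each
  unbounded non-decreasing function~$g$, the characterization fails in a
  binary shift with gaps $O(g(n))$, with at most $g(n)$ forbidden blocks of
  length at most~$n$, and with dense periodic points.  In this shift, a
  sequence which is not ultimately periodic is compressible exactly when
  its entropy is below a threshold, which can be prescribed in $[0,1)$.
\end{abstract}

\section{Introduction}

In this paper, we look for the limits of the correspondence between normality
and finite-state incompressibility.  For the full shift, this correspondence
goes back to Schnorr and Stimm \cite{SchnorrStimm} and to Dai \textit{et al.}
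\cite{Dai}.  \'Alvarez and Carton \cite{AC} carried it over to shifts of
finite type and outlined an extension to sofic shifts.

Both sides of their theorem make sense in any shift~$X$ having a unique
measure of maximal entropy.  A sequence is normal in~$X$ if its block
frequencies are given by that measure.  It is compressible in~$X$ if some
bounded-to-one transducer which maps $X$ \emph{into itself} shortens it by a
constant factor.  The requirement that the output stay in~$X$ is the
distinctive feature of the definition in~\cite{AC}.  A non-normal sequence
always has an entropy deficit, which a block code can exploit if its output
is unconstrained \cite{ZivLempel}.  The question is whether a finite memory
can do so while obeying the constraints of~$X$.

Several properties of shifts of finite type survive when the constraints are
infinitely many but mild.  One way to measure this is the length $g(n)$ of
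the gap needed to join a block of length~$n$ to any other block.  Bounded
gaps give the specification property, and unbounded ones were first
considered by Marcus \cite{Marcus}.  Pavlov \cite{Pavlov19} proved that the
measure of maximal entropy remains unique if $g(n) = o(\log n)$, and the
logarithm is the true threshold for that property \cite{KOR,Pavlov16}.
Another way is to count forbidden blocks.  Over large enough alphabets, a
sufficiently sparse list again gives uniqueness \cite{Pavlov22}.  One could
expect the theorem of~\cite{AC} to enjoy a similar margin.

Our main contribution is that it has no margin in either sense.  Let $g$ be
non-decreasing and unbounded, however slowly it grows, and let $0 \le s < 1$.
We construct a binary shift with gaps $\max(32,g(n))$, with at most $g(n)$
forbidden blocks of length at most~$n$, and with a unique measure of maximal
entropy, whose entropy exceeds~$s$.  For each sequence~$x$ of this shift
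which is not ultimately periodic, we compute the best compression ratio.  It
is $h(x)/s$ if the entropy $h(x)$ of~$x$ is less than~$s$, and it is~$1$
otherwise.  Some non-normal sequences are therefore incompressible.  This is
not caused by a lack of periodic points, since each block can be closed into
a periodic sequence with the same gaps.  In a variant without periodic
points, no sequence at all can be compressed, even by a transducer that loses
information.

We also record the positive side, which needs only a mild adaptation of the
arguments of \cite{AC,ZivLempel}.  For shifts with positive entropy and a
unique measure of maximal entropy, the characterization holds if the gaps are
bounded, if the language is context-free (this includes the sofic case), or
if the shift is a $\beta$-shift.  The threshold on gaps is thus exactly
boundedness.

The construction borrows two ideas.  Thompson \cite{Thompson} removed
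periodic points, one period after another, to obtain a shift with almost
specification containing no shift of finite type.  Miller \cite{Miller}
extended words one symbol at a time while controlling a weighted sum of
partial occurrences of forbidden blocks.  Neither work deals with
transducers.  Our lower bound comes from the following mechanism.  In our
shifts, long words may be repeated many more times than short ones.  A
transducer that compresses has a loop turning a long word into a shorter one,
and a legal repetition of the former yields an illegal repetition of the
latter.

Section~\ref{sec:prelim} recalls shifts and normality.
Section~\ref{sec:compress} defines compressibility and gives the positive
results.  The shifts are constructed in Section~\ref{sec:shifts}, and
Section~\ref{sec:main} contains the main theorem and its proof.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

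Let $A$ be a finite alphabet with at least two symbols.  Positions in words
and sequences start at~$1$, and $x[i..j]$ is the factor of~$x$ between
positions $i$ and~$j$.  The number of occurrences of~$w$ in~$u$ is $|u|_w$.
The map~$\sigma$ removes the first symbol of a sequence.  Logarithms are in
base~$2$.

A word or sequence~$w$ \emph{has period~$j$} if $w[i] = w[i+j]$ whenever both
are defined.  In particular, each word of length at most~$j$ has period~$j$.
A non-empty word is \emph{primitive} if it is not a power of a shorter word.
The words commuting with a non-empty word~$u$ are the powers of the primitive
root of~$u$.  We write $\theta$ for the Thue--Morse sequence.  The following
facts are classical \cite{Lothaire}.  The first follows from the theorem of
Fine and Wilf and the second is the theorem of Lyndon and Sch\"utzenberger.
\begin{enumerate}[label=(W\arabic*),itemsep=0cm]
\item \label{fw} If $w^\omega$ does not have period~$j$, its factors with
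  period~$j$ are shorter than $|w|+j$.
\item \label{ls} If $uv \neq vu$ and $k \ge 2$, the word $u^kv^2$ is primitive.
\item \label{tm} The factors of~$\theta$ with period~$j$ are shorter than~$3j$.
  The number of factors of~$\theta$ of length~$d$ is greater than~$d$ and is
  $O(d)$.
\end{enumerate}
We also use a consequence of~\ref{tm}.
\begin{enumerate}[label=(W\arabic*),start=4]
\item \label{sample} If $1 \le i \le D$ and $z[i]z[i+D]z[i+2D]\cdots$ is
  $\theta$ or its complement, the factors of~$z$ with period~$j$ are shorter
  than~$3jD$.
\end{enumerate}
Indeed, such a factor of length $3jD$ would also have period~$jD$, so the
$3j$ sampled symbols it contains would form a word with period~$j$.

\subsection{Shift spaces and gaps}

A \emph{shift} is a closed set $X \subseteq A^\omega$ with $\sigma(X) = X$.
For $F \subseteq A^*$, we write $X_F$ for the set of sequences with no factor
in~$F$.  The \emph{blocks} of~$X$ are the factors of its sequences.  They form
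the language $\blocks{}{X}$, and those of length~$n$ form the set
$\blocks{n}{X}$.  The entropies of~$X$ and of an invariant probability
measure~$\mu$ are
\begin{displaymath}
  h(X) = \lim_{n\to\infty} \frac{\log|\blocks{n}{X}|}{n}
  \quad\text{and}\quad
  h(\mu) = \lim_{n\to\infty} \frac{H_n(\mu)}{n},
\end{displaymath}
where $H_n(\mu) = -\sum_{w \in A^n}\mu(w)\log\mu(w)$.  The maximum of $h(\mu)$
over the invariant measures on~$X$ is $h(X)$, and it is attained by an ergodic
measure \cite{Walters}.  The shift is \emph{intrinsically ergodic} if only one
measure, then written~$\mu^X$, attains it.

\begin{definition}[Gaps]
  Let $g : \Nat \to \Nat$ be non-decreasing.  A shift~$X$ \emph{has gaps~$g$}
  if for each non-empty block~$u$, each $n \ge g(|u|)$ and each $v \in X$,
  there is $f \in A^n$ with $ufv \in X$.  It \emph{closes with gaps~$g$} if
  for each such $u$ and~$n$, there is $f \in A^n$ with $(uf)^\omega \in X$.
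\end{definition}

Applying the first property from right to left, one can join any number of
blocks.  It therefore implies non-uniform specification in the sense
of~\cite{Pavlov19}.  The second property implies that periodic sequences are
dense.

\begin{theorem}[Pavlov \cite{Pavlov19}] \label{thm:pavlov}
  A non-empty shift with gaps $g(n) = o(\log n)$ is intrinsically ergodic.
\end{theorem}

\subsection{Normality}

A sequence~$x$ of an intrinsically ergodic shift~$X$ is \emph{normal in~$X$}
if $|x[1..n]|_w/n$ tends to $\mu^X(w)$ for each word~$w$.  This is the
non-aligned definition of~\cite{AC}.  The proof given there that the aligned
definition implies it uses only the invariance of the measure.  The non-normal
sequences exhibited below are thus non-normal in both senses.

A \emph{limit measure} of~$x$ is a measure~$\mu$ such that, along some
increasing sequence of integers~$n$, the ratio $|x[1..n]|_w/n$ tends to
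$\mu(w)$ for every~$w$.  The \emph{entropy of~$x$} is
\begin{displaymath}
  h(x) = \inf\{h(\mu) : \mu \text{ is a limit measure of } x\}.
\end{displaymath}
The limit measures of $x \in X$ are invariant measures on~$X$.  By
compactness, $x$ is normal exactly when $\mu^X$ is its only limit measure,
that is, exactly when $h(x) = h(X)$.

\section{Finite-state compressibility} \label{sec:compress}

We use the machines of~\cite{AC}.  A \emph{transducer}~$\cT$ has a finite
set~$Q$ of states, some of them initial and some final, and finitely many
transitions $p \trans{a|v} q$ with $a \in A$ and $v \in A^*$.  It may be
non-deterministic.  An infinite run is \emph{accepting} if it starts in an
initial state and visits final states infinitely often.  We assume that each
state occurs in an accepting run, that each sequence~$x$ is the input of at
most one accepting run, and that the output $\cT(x)$ of this run is infinite.
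The output of its first $n$ transitions is written $\cT(x[1..n])$.

A \emph{compressor} is a transducer~$\cC$ for which there is a constant~$K$
such that each sequence has at most $K$ preimages in~$A^\omega$.  A transducer
\emph{maps $X$ into~$X$} if each $x \in X$ has an accepting run and its output
is in~$X$.  We set
\begin{displaymath}
  \rho_{\cC}(x) = \liminf_{n\to\infty}\frac{|\cC(x[1..n])|}{n}
  \quad\text{and}\quad
  \rho_X(x) = \inf_{\cC}\rho_{\cC}(x),
\end{displaymath}
where $\cC$ ranges over the compressors mapping $X$ into~$X$.  The identity
gives $\rho_X(x) \le 1$, and $x$ is \emph{compressible in~$X$} if
$\rho_X(x) < 1$.  An ultimately periodic sequence $x \in X$ is always
compressible.  A transducer can guess whether its input is~$x$, write $x$
slowly if it is, and copy the input otherwise.

The \emph{inner entropy} $\hin(X)$ is the supremum of $(\log|W|)/n$ over all
$n \ge 1$ and all non-empty $W \subseteq A^n$ with $W^\omega \subseteq X$.  It
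is~$0$ if there is no such set.  Clearly $\hin(X) \le h(X)$.

\begin{theorem} \label{thm:positive}
  Let $X$ be a shift of positive entropy.  Suppose that $X$ has bounded gaps,
  or that $\blocks{}{X}$ is context-free, or that $X$ is a $\beta$-shift.
  Then $\hin(X) = h(X)$ and $\rho_X(x) = h(x)/h(X)$ for each $x \in X$.  If
  $X$ is moreover intrinsically ergodic, its normal sequences are exactly its
  incompressible ones.
\end{theorem}

We first give two lemmas, which are also needed for the main result.  The
first one is the generalized Kraft inequality argument of
\cite{ZivLempel,AC}, with outputs counted in a shift.

\begin{lemma} \label{lem:lower}
  Let $\cC$ be a compressor, $x$ a sequence in its domain and $Z$ a shift.  If
  each word occurring infinitely often in $\cC(x)$ is a block of~$Z$, then
  $h(x) \le h(Z)\rho_{\cC}(x)$.
\end{lemma}
\begin{proof}
  Let $K$ bound the number of preimages and let $r$ bound the output length of
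  a transition.  Fix $\lambda > 2^{h(Z)}$ and $c$ such that
  $|\blocks{k}{Z}| \le c\lambda^k$ for all $k \ge 0$.  For a length~$\ell$, let
  $U$ be the set of words $w \in A^\ell$ that are the input of a finite run
  with output in $\blocks{}{Z}$, and let $L(w)$ be the least length of such an
  output.  Given $p$, $q$ and~$v$, at most $K$ words $w \in A^\ell$ satisfy
  $p \trans{w|v} q$, since all these runs can be completed in the same way into
  accepting runs.  Hence
  \begin{displaymath}
    \sum_{w \in U}\lambda^{-L(w)} \le cK|Q|^2(1+r\ell).
  \end{displaymath}
  Choose a sequence of integers~$n$ along which $|\cC(x[1..n])|/n$ tends to
  $\rho_{\cC}(x)$ and the frequencies tend to a measure~$\mu$.  For all large~$i$,
  the output produced while reading $x[i+1..i+\ell]$ is a block of~$Z$.  Each
  transition lies in at most $\ell$ such windows.  So $\mu$ gives full weight
  to~$U$ and $\sum_{w\in U}\mu(w)L(w) \le \ell\rho_{\cC}(x)$.  Jensen's
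  inequality now gives
  \begin{displaymath}
    H_\ell(\mu) \le \ell\rho_{\cC}(x)\log\lambda + \log\bigl(cK|Q|^2(1+r\ell)\bigr).
  \end{displaymath}
  Divide by~$\ell$, let $\ell$ tend to infinity, and then let $\lambda$ tend to
  $2^{h(Z)}$.
\end{proof}

\begin{lemma} \label{lem:upper}
  If $\hin(X) > 0$, then $\rho_X(x) \le h(x)/\hin(X)$ for each $x \in X$.
\end{lemma}
\begin{proof}
  Let $W \subseteq A^n$ satisfy $W^\omega \subseteq X$ and $d = |W| \ge 2$.  Let
  $\mu$ be a limit measure of~$x$ and set $\nu(w) = (\mu(w)+|A|^{-\ell})/2$ for
  $w \in A^\ell$.  Kraft's inequality gives a prefix code~$\varphi$ mapping
  each $w \in A^\ell$ to a product of $\lceil-\log_d\nu(w)\rceil$ words of~$W$.
  For $0 \le r < \ell$, let $\cC_r$ encode the first $r$ symbols of its input by
  a fixed-length code over~$W$, and then apply $\varphi$ to successive blocks of
  length~$\ell$.  This transducer is one-to-one and its outputs are in~$X$.
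  Each occurrence of a word of length~$\ell$ in~$x$ is encoded by~$\varphi$ in
  exactly one~$\cC_r$.  Therefore
  \begin{displaymath}
    \ell\rho_X(x) \le \sum_{r=0}^{\ell-1}\rho_{\cC_r}(x)
    \le \sum_{w\in A^\ell}\mu(w)|\varphi(w)|
    \le n\left(\frac{H_\ell(\mu)+1}{\log d}+1\right).
  \end{displaymath}
  Letting $\ell$ tend to infinity gives $\rho_X(x) \le h(\mu)\,n/\log d$.  It
  remains to optimize over $\mu$ and~$W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
  By Lemma~\ref{lem:lower} with $Z = X$ and Lemma~\ref{lem:upper}, it suffices
  to prove $\hin(X) \ge h(X)$.

  \paragraph{Bounded gaps.}
  By a result of Bertrand \cite{Bertrand}, such a shift has a synchronizing
  block~$w$: if $uw$ and $wv$ are blocks, so is $uwv$.  For each
  $u \in \blocks{n}{X}$, choose $f$ and~$f'$ of a fixed length, independent
  of~$n$, such that $wfuf'w$ is a block.  The words $wfuf'$ form a set~$W$ of
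  $|\blocks{n}{X}|$ words of the same length $n+O(1)$, and
  $W^\omega \subseteq X$.

  \paragraph{Context-free language.}
  Take a grammar in Chomsky normal form for the non-empty blocks, with no
  useless variable.  Call a language \emph{thin} if it has at most
  $2^{(\hin(X)+o(1))n}$ words of length~$n$.  Finite languages are thin, and so
  are finite unions and products of thin languages.  For a variable~$V$, let
  $U_V$ and~$U'_V$ be the sets of terminal words $u$ and~$u'$ appearing in
  derivations $V \Rightarrow^* uVu'$.  They are monoids made of blocks, so they
  are thin by the definition of $\hin(X)$.

  We show that the language $L_V$ generated by~$V$ is thin, by induction on the
  number of variables reachable from~$V$, including~$V$.  If
  $V \Rightarrow^* uVu'Vu''$ for some terminal words, then
  $uL_Vu' \subseteq U_V$ and we are done.  Otherwise, each node of a derivation
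  tree with root~$V$ has at most one child from which $V$ is reachable.  Follow
  a path from the root to a leaf which takes that child whenever it exists.
  The siblings of the nodes of this path generate thin languages, by induction.
  Jumping from each variable to its last occurrence cuts the path into a
  bounded number of loops and single edges.  The derived word is thus a product
  of a bounded number of words, each being a symbol, or in some $U_{V'}$ or
  $U'_{V'}$, or in a thin language~$L_{V'}$.  So $L_V$ is thin.  For the axiom,
  this gives $h(X) \le \hin(X)$.

  \paragraph{$\beta$-shifts.}
  The $\beta$-shift has entropy $\log\beta$ and contains shifts of finite type
  of entropy arbitrarily close to $\log\beta$ \cite{Parry}.  The previous case
  applies to these.
\end{proof}

\section{Shifts with limited repetitions} \label{sec:shifts}

From now on $A = \{0,1\}$.  The construction has two parameters.  The first is
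a set~$P$ of periodic sequences with $\sigma(P) = P$, whose repetitions are not
restricted.  An example is
\begin{displaymath}
  \Podd = \{w^\omega : |w|_1 \text{ is odd}\}.
\end{displaymath}
The second is a sequence of even integers such that
\begin{equation} \label{eq:growth}
  \ell_1 \ge 64 \quad\text{and}\quad \ell_{j+1} \ge 32^{\ell_j}
  \quad\text{for } j \ge 1.
\end{equation}
These conditions amply imply
\begin{equation} \label{eq:sums}
  \sum_{j\ge1}\frac{3j}{\ell_j} \le \frac18
  \quad\text{and}\quad
  \ell_{j-1}+5j \le 2^{-j-3}\ell_j \quad\text{for } j \ge 2.
\end{equation}

For a sequence~$z$ and $j \ge 1$, set $p_j(z) = 0$ if $(z[1..j])^\omega \in P$.
Otherwise, let $p_j(z)$ be the length, possibly infinite, of the longest prefix
of~$z$ with period~$j$.  The \emph{excess} of~$z$ at period~$j$ and its total
excess are
\begin{displaymath}
  e_j(z) = \max\left(0,\frac{p_j(z)}{\ell_j}-1\right)
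  \quad\text{and}\quad
  e(z) = \sum_{j\ge1}e_j(z).
\end{displaymath}

\begin{definition}
  Let $c_m = 1-2^{-m-1}$.  A sequence~$z$ is \emph{good at level~$m$} if
  $\sum_{j\le m}e_j(z) \le c_m$.  It is \emph{good} if it is good at each level
  $m \ge 1$.  The set $X(P,\ell)$ consists of the sequences~$x$ such that
  $\sigma^i(x)$ is good for each $i \ge 0$.
\end{definition}

A sequence with $e(z) \le 3/4$ is good.  A good sequence satisfies $e(z) \le 1$
and $p_j(z) < 2\ell_j$ for all~$j$.  Hence each sequence that shares its first
$2\ell_m$ symbols with a good sequence has the same values $p_1,\ldots,p_m$, and
is good at levels $1,\ldots,m$.  By~\ref{tm}, $\theta$ belongs to $X(P,\ell)$.

\begin{proposition} \label{pro:shift}
  Let $X = X(P,\ell)$ and let $G(n) = 2^{k+4}$, where $k \ge 1$ is least with
  $n \le \ell_k$.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item $X = X_F$ with $F = \bigcup_{m\ge1}F_m$, where $F_m$ consists of at most
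    $2^m$ words, all longer than~$\ell_m$.
  \item $X$ is a shift with gaps~$G$, and it is intrinsically ergodic.
  \item If $\Podd \subseteq P$, then $X$ closes with gaps~$G$.
  \end{enumerate}
\end{proposition}

The proof uses two lemmas.  The first bounds the effect of adding a word on the
left.  Say that $w$ \emph{prolongs~$z$ at period~$j$} if $w\,z[1..j]$ has
period~$j$.  For given $z$ and~$j$, exactly one word of each length does so.  Let
$r_j(w)$ be the length of the longest prefix of~$w$ with period~$j$.

\begin{lemma} \label{lem:prefix}
  If $w$ prolongs~$z$ at period~$j$, then $e_j(wz) \le r_j(w)/\ell_j+e_j(z)$.
  Otherwise $e_j(wz) \le r_j(w)/\ell_j$.
\end{lemma}
\begin{proof}
  In the first case, $r_j(w) = |w|$ and the words $(wz)[1..j]$ and $z[1..j]$ are
  conjugate.  So $p_j(wz)$ is either~$0$ or $|w|+p_j(z)$.  In the second case,
  $p_j(wz) \le r_j(w)+j \le r_j(w)+\ell_j$.
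\end{proof}

The second lemma shows how to leave a block quickly without increasing any
excess at small periods.

\begin{lemma} \label{lem:exit}
  Let $u$ be a prefix of a sequence~$y$ and let $k \ge 1$.  There is a word~$u'$
  with prefix~$u$ and $|u'| \le |u|+2k$ such that
  \begin{displaymath}
    e_j(\sigma^i(u'z)) \le e_j(\sigma^i(y))
  \end{displaymath}
  for all $j \le k$, all $0 \le i < |u'|$, and all sequences~$z$ starting with a
  factor of~$\theta$ of length~$3k$.
\end{lemma}
\begin{proof}
  Call a position $t > \ell_j/2$ \emph{$j$-blocked} if $y[t-\ell_j/2..t-1]$ has
  period~$j$ and $y[t] \neq y[t-j]$.  Two $j$-blocked positions are more than
  $\ell_j/2-j \ge \ell_j/4$ apart.  Among the $2k$ positions following~$u$, at
  most $\sum_{j\le k}(1+8k/\ell_j) < 2k$ are therefore $j$-blocked for some
  $j \le k$.  Let $t$ be one of the others, and let $u'$ be $y[1..t]$ with its
  last symbol flipped.

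  Let $j \le k$ and $w = u'[i+1..t]$.  If $w$ does not have period~$j$, the
  longest prefix of~$wz$ with period~$j$ is a proper prefix of~$w$ of length at
  least~$j$.  It is then a prefix of $\sigma^i(y)$, and
  $p_j(wz) \le p_j(\sigma^i(y))$.  If $w$ has period~$j$, then
  $|w| \le \ell_j/2$, since otherwise $t$ would be $j$-blocked.  By~\ref{tm},
  $p_j(wz) < \ell_j/2+3j \le \ell_j$, so $e_j(wz) = 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:shift}]
  We prove the three statements in order.

  \paragraph{Forbidden blocks.}
  Call a word \emph{fatal} if it is not a prefix of a good sequence.  For each
  $w \in A^m$, put in~$F_m$ the shortest fatal prefix of~$w^\omega$ of length
  greater than~$\ell_m$, if there is one.  Clearly $X \subseteq X_F$.

  Conversely, suppose that $z$ is not good and let $m$ be the first level where
  it fails.  Then $p_m(z) > \ell_m$, and $p_j(z) < 2\ell_j \le \ell_m$ for
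  $j < m$.  Let $r = \min(p_m(z),2\ell_m)$.  A sequence~$z'$ starting with
  $z[1..r]$ satisfies $e_j(z') = e_j(z)$ for $j < m$ and
  $e_m(z') \ge \min(e_m(z),1)$.  So $z[1..r]$ is fatal.  Since it has period~$m$
  and $r > \ell_m$, it has a prefix in~$F_m$.  This proves $X = X_F$.

  \paragraph{Joining.}
  Let $u$ be a non-empty prefix of $y \in X$, let $k \ge 1$ be least with
  $|u| \le \ell_k$, and let $n \ge 2^{k+4}$.  Take $u'$ from
  Lemma~\ref{lem:exit}.  We look for a word $uf = u'\tau a$, where $a$ is a
  symbol and $\tau$ is a factor of~$\theta$ of length $d = |u|+n-|u'|-1$.  Note
  that $d \ge 2^{k+3} \ge 3k$ and that, by~\eqref{eq:sums},
  \begin{equation} \label{eq:high}
    |u'|+3j+1 \le 2^{-j-3}\ell_j \quad\text{for } j > k.
  \end{equation}

  Let $v \in X$.  At each period only one of the two symbols prolongs~$v$.  By
  Lemma~\ref{lem:prefix}, some symbol~$a$ satisfies
  $e(av) \le e(v)/2+1/8 \le 5/8$.  For $\tau$ of length~$d$, let $J(\tau)$ be the
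  set of periods at which $\tau$ prolongs~$av$.  These sets are disjoint, and
  $\theta$ has more than $d$ factors of length~$d$.  We can thus choose~$\tau$
  with
  \begin{displaymath}
    \sum_{j\in J(\tau)}e_j(av) \le 1/d \le 2^{-k-3}.
  \end{displaymath}

  We check that all suffixes of $u'\tau av$ are good.  Those of~$v$ are.  If
  $\tau'$ is a suffix of~$\tau$, possibly empty, then $r_j(\tau') < 3j$.
  Lemma~\ref{lem:prefix} and~\eqref{eq:sums} give
  $e(\tau'av) \le 5/8+1/8 = 3/4$.  Finally, let $z = w\tau av$, where $w$ is a
  non-empty suffix of~$u'$.  By Lemma~\ref{lem:exit}, $z$ is good at levels
  $1,\ldots,k$.  Moreover $r_j(w\tau) \le |u'|+3j$, and $w\tau$ prolongs~$av$ only
  at periods in $J(\tau)$.  Lemma~\ref{lem:prefix} and~\eqref{eq:high} give
  \begin{displaymath}
    \sum_{j>k}e_j(z) \le \sum_{j>k}2^{-j-3}+2^{-k-3} = c_{k+1}-c_k.
  \end{displaymath}
  Hence $e(z) \le c_{k+1}$, and $z$ is good at all other levels.

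  The set~$X$ is closed and $\sigma(X) \subseteq X$.  We have just seen that each
  $v \in X$ extends to the left, so $X$ is a shift with gaps~$G$.  Since
  $G(n) = o(\log n)$ by~\eqref{eq:growth}, Theorem~\ref{thm:pavlov} applies.

  \paragraph{Closing.}
  Keep $u$, $y$, $k$, $u'$ and~$d$ as above, and note that $k \le |u|$.  First
  choose~$a$ so that the sum of the $e_j(y)$ with $j \le k$ and $u[j] = a$ is at
  most~$1/2$.  As $\theta$ does not have period~$d$, it has two consecutive
  factors of length~$d$ whose numbers of~$1$ differ by one.  So we can choose
  $\tau$ such that $|u'\tau a|_1$ is odd.  Then $z = (u'\tau a)^\omega$ belongs
  to~$P$.

  By Lemma~\ref{lem:exit}, the suffixes of~$z$ starting in a copy of~$u'$ are
  good at levels $1,\ldots,k$, and $e_j(z) \le e_j(y)$ for $j \le k$.  For these
  periods, $a$ prolongs~$z$ only if $u[j] = a$.  Two applications of
  Lemma~\ref{lem:prefix} give $\sum_{j\le k}e_j(\tau'az) \le 1/2+1/8+1/8$ for each
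  suffix~$\tau'$ of~$\tau$.  All suffixes of~$z$ are therefore good at levels
  $1,\ldots,k$.

  It remains to see that $e_j$ vanishes on them for $j > k$.  If $z$ has
  period~$j$, this holds because $z \in P$.  Otherwise, by~\ref{fw}, a factor
  of~$z$ with period~$j$ is shorter than $|u'\tau a|+j$.  If $j \ge |u'\tau a|$,
  it is shorter than $2j \le \ell_j$.  If $j < |u'\tau a|$, it meets at most three
  copies of $u'\tau a$, and covers at most $|u'|+3j+1$ symbols in each
  by~\ref{tm}.  Its length is at most~$\ell_j$ by~\eqref{eq:high}.
\end{proof}

\section{Main result} \label{sec:main}

The following theorem shows that a finite list of forbidden blocks cannot be
replaced by a sparse one in the theorem of~\cite{AC}, and that bounded gaps
cannot be replaced by slowly growing ones in Theorem~\ref{thm:positive}.

\begin{theorem} \label{thm:main}
  Let $g : \Nat \to \Nat$ be non-decreasing and unbounded, and let
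  $0 \le s < 1$.  There is an intrinsically ergodic shift
  $X = X_F \subseteq \{0,1\}^\omega$ with $h(X) > s$ such that:
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item \label{m:sparse} for each~$n$, the set $F$ has at most $g(n)$ words of
    length at most~$n$;
  \item \label{m:gaps} $X$ has gaps $\max(32,g)$;
  \item \label{m:close} $X$ closes with gaps $\max(32,g)$;
  \item \label{m:ratio} each $x \in X$ which is not ultimately periodic satisfies
    \begin{displaymath}
      \rho_X(x) =
      \begin{cases}
        h(x)/s & \text{if } h(x) < s, \\
        1      & \text{if } h(x) \ge s;
      \end{cases}
    \end{displaymath}
  \item \label{m:fail} some sequence of~$X$ is incompressible in~$X$ and not
    normal in~$X$.
  \end{enumerate}
\end{theorem}

For $s = 0$, only the ultimately periodic sequences are compressible.  Even the
Thue--Morse sequence, whose entropy is zero, is then incompressible in the shift
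we construct.  Together with Theorem~\ref{thm:positive}, we get the exact
threshold.

\begin{corollary}
  Let $g \ge 32$ be non-decreasing.  Normality coincides with incompressibility
  in every intrinsically ergodic shift of positive entropy with gaps~$g$ if and
  only if $g$ is bounded.
\end{corollary}

The lower bound in~\ref{m:ratio} rests on the next proposition, which assumes no
injectivity.  The difficulty is to pump a loop of the transducer while keeping
the input in~$X$ and the run accepting.

\begin{proposition} \label{pro:pump}
  Let $\cT$ be a transducer mapping $X = X(P,\ell)$ into itself.  Let $x \in X$ be
  a sequence which is not ultimately periodic and such that
  $\sup_n\,(n-|\cT(x[1..n])|) = \infty$.  Let $b$ be a non-empty word occurring
  infinitely often in $\cT(x)$.  Then there are two runs $q \trans{u_1|v_1} q$ and
  $q \trans{u_2|v_2} q$ and an even integer $k \ge 2$ such that
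  \begin{displaymath}
    u_1u_2 \neq u_2u_1, \qquad b \text{ occurs in } v_2,
    \qquad\text{and}\qquad (v_1^kv_2^2)^\omega \in P.
  \end{displaymath}
\end{proposition}
\begin{proof}
  Let $m$ be a large integer, to be fixed later.  Set $L = 2\ell_m$ and
  $R = |Q|2^L$.  The constants hidden in $O(\cdot)$ depend on $\cT$ and~$b$ only.

  Let $q_0,q_1,\ldots$ be the states of the accepting run on~$x$.  Consider the
  graph~$\Gamma$ whose vertices are the pairs $(q_i,x[i+1..i+L])$ for $i \ge 0$.
  For each~$i$, it has an edge from the pair of index~$i$ to the pair of
  index~$i+1$, labeled by the corresponding transition.  Edges with the same
  ends and label are identified.  This graph has at most $R$ vertices.

  If $x'$ is the input of an infinite path in~$\Gamma$, each factor of~$x'$ of
  length~$L$ is the second component of a vertex, and so is a factor of~$x$.
  Hence
  \begin{equation} \label{eq:low}
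    \text{all suffixes of $x'$ are good at levels } 1,\ldots,m.
  \end{equation}
  The edges used infinitely often by the run on~$x$ form a strongly connected
  subgraph~$\Gamma'$, in which this run eventually stays.

  \paragraph{The first loop.}
  Each finite path decomposes into simple cycles and fewer than $R$ other edges.
  Since $n-|\cT(x[1..n])|$ is not bounded above, $\Gamma'$ has a simple
  cycle~$\gamma_1$ whose label $u_1|v_1$ satisfies $|v_1| < |u_1| \le R$.  Let $o$
  be its starting vertex, $q$ the state of~$o$, and $r$ the primitive root
  of~$u_1$.

  \paragraph{The second loop.}
  We claim that some closed path of~$\Gamma'$ at~$o$, of length less than~$2R$,
  has its input outside~$r^*$.  For each vertex~$p$ of~$\Gamma'$, fix shortest
  paths $\alpha_p$ from $o$ to~$p$ and $\beta_p$ from $p$ to~$o$ in~$\Gamma'$.
  Suppose that the claim fails, and let $\varepsilon$ be an edge of~$\Gamma'$ from
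  $p$ to~$p'$.  The inputs of $\alpha_p\varepsilon\beta_{p'}$ and
  $\alpha_{p'}\beta_{p'}$ are both in~$r^*$.  So
  $|\alpha_{p'}| \equiv |\alpha_p|+1 \pmod{|r|}$, and $\varepsilon$ reads the
  symbol $r^\omega[|\alpha_p|+1]$.  Each infinite path of~$\Gamma'$ from~$o$ then
  reads~$r^\omega$, and $x$ is ultimately periodic.  This contradiction proves
  the claim.

  Some path of~$\Gamma'$ has an output containing~$b$ and has at most $|b|$ edges
  with non-empty output.  After deleting the cycles between these edges, its
  length is at most $|b|R$.  Extend it to a closed path at~$o$ of length $O(R)$
  that visits a final state.  If the input of this closed path is in~$r^*$,
  append the path given by the claim.  We obtain a closed path~$\gamma_2$ at~$o$,
  of length $O(R)$ and visiting a final state, whose label $u_2|v_2$ is such that
  $u_1u_2 \neq u_2u_1$ and $b$ occurs in~$v_2$.

  \paragraph{The test sequence.}
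  Let $k$ be the least even integer greater than both $m$ and $2|v_2|$, so that
  $k = O(R)$.  Set
  \begin{displaymath}
    w = u_1^ku_2^2, \qquad w' = v_1^kv_2^2, \qquad n = |w|, \qquad M = 2\ell_{n-1}.
  \end{displaymath}
  The word~$w$ is primitive by~\ref{ls}, and $m < n = O(R^2)$.  Furthermore
  \begin{displaymath}
    0 < |w'| \le k(|u_1|-1)+2|v_2| < n.
  \end{displaymath}

  We build an infinite path of~$\Gamma$ in three parts.  It first goes from
  $(q_0,x[1..L])$ to~$o$ in fewer than $R$ steps, reading a word~$u_0$.  It then
  follows $\gamma_1^k\gamma_2^2$ exactly $M$ times.  It finally follows the image
  of~$\theta$ under $0 \mapsto \gamma_1\gamma_2$ and $1 \mapsto \gamma_2\gamma_1$.
  This is an accepting run.  Its input is
  \begin{displaymath}
    x' = u_0\,w^M\,\theta',
  \end{displaymath}
  where $\theta'$ is the image of~$\theta$ under $0 \mapsto u_1u_2$ and
  $1 \mapsto u_2u_1$.

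  We prove that $x' \in X$.  Let $j > m$ and consider a factor of~$x'$ with
  period~$j$.
  \begin{itemize}[itemsep=0cm]
  \item Its part in~$u_0$ is shorter than~$R$.
  \item If $j < n$, then $w^\omega$ does not have period~$j$, as $w$ is primitive.
    The part in~$w^M$ is then shorter than~$2n$ by~\ref{fw}.  If $j \ge n$, this
    part has length at most $nM \le 2j\ell_{j-1}$.
  \item The words $u_1u_2$ and $u_2u_1$ have the same length $D = O(R)$ and differ
    at some position.  By~\ref{sample}, the part in~$\theta'$ is shorter
    than~$3jD$.
  \end{itemize}
  Since $R \le |Q|4^{\ell_{j-1}}$ and $j \le \ell_{j-1}$, the whole factor has
  length at most
  \begin{displaymath}
    2j\ell_{j-1}+O(jR^2) = O\bigl(\ell_{j-1}16^{\ell_{j-1}}\bigr).
  \end{displaymath}
  We fix $m$ so large that this is at most $32^{\ell_{j-1}} \le \ell_j$ for every
  $j > m$.  Then $e_j$ vanishes on all suffixes of~$x'$ for $j > m$.
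  With~\eqref{eq:low}, this gives $x' \in X$.

  \paragraph{The output.}
  It follows that $\cT(x') \in X$.  This sequence has a suffix~$z$ starting with
  $(w')^M$.  This prefix has period $j = |w'| \le n-1$ and length at least
  $M \ge 2\ell_j$.  Since $z$ is good, $p_j(z) < 2\ell_j$.  By the definition
  of~$p_j$, this forces $(w')^\omega \in P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $s = 0$, let $S$ be empty.  If $s > 0$, let $S \subseteq \{0,1\}^\omega$ be
  the $\beta$-shift with $\beta = 2^s$, so that $\hin(S) = h(S) = s$ by
  Theorem~\ref{thm:positive}.  Let $P$ be the union of $\Podd$ and the set of
  periodic sequences of~$S$.  Fix an integer $N \ge 2$ with $1-1/N > s$.  Choose
  the even integers~$\ell_j$ one after another, large enough to
  satisfy~\eqref{eq:growth} and the following conditions.
  \begin{enumerate}[label=(\alph*),itemsep=0cm]
  \item \label{c:g} $g(\ell_j) \ge 2^{j+5}$.
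  \item \label{c:N} $\ell_j \ge 3j(N+1)$.
  \item \label{c:S} If $w \in A^j$ and $w^\omega \notin S$, then
    $w^\omega[1..\ell_j]$ is not a block of~$S$.
  \end{enumerate}
  The last one can be met because $S$ is closed and invariant.  Let
  $X = X(P,\ell)$, and let $F$ and~$G$ be as in Proposition~\ref{pro:shift}.  The
  shift~$X$ is intrinsically ergodic.

  No word of~$F$ has length at most~$\ell_1$, and $G(n) = 32$ for $n \le \ell_1$.
  If $\ell_m < n \le \ell_{m+1}$, fewer than $2^{m+1}$ words of~$F$ have length at
  most~$n$, and $G(n) = 2^{m+5}$.  So \ref{c:g} gives \ref{m:sparse},
  \ref{m:gaps} and~\ref{m:close}.

  We turn to~\ref{m:ratio}.  By~\ref{c:S}, all excesses vanish on~$S$, so
  $S \subseteq X$.  If $s > 0$, then $\hin(X) \ge s$, and Lemma~\ref{lem:upper}
  gives $\rho_X(x) \le h(x)/s$.  Since $\rho_X(x) \le 1$ always holds, the upper
  bound is proved.

  For the lower bound, let $x \in X$ be a sequence which is not ultimately
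  periodic.  Let $\cC$ be a compressor mapping $X$ into~$X$ with
  $\rho_{\cC}(x) < 1$.  Apply Proposition~\ref{pro:pump} to a non-empty word~$b$
  occurring infinitely often in $\cC(x)$.

  Suppose that $v_1v_2 = v_2v_1$.  Then the distinct words $u_1u_2$ and $u_2u_1$
  label two loops at~$q$ with the same length and the same output.  Inserting
  $i$ such loops in an accepting run through~$q$ gives $2^i$ inputs with the same
  output, for every~$i$.  This is impossible for a compressor.

  So $v_1v_2 \neq v_2v_1$, and $w' = v_1^kv_2^2$ is primitive by~\ref{ls}.  Each
  word~$w$ with $w^\omega = (w')^\omega$ is a power of~$w'$, and $|w'|_1$ is even
  because $k$ is even.  Hence $(w')^\omega \notin \Podd$.  As
  $(w')^\omega \in P$, it belongs to~$S$, and $b$ is a block of~$S$.  If $s = 0$,
  this is absurd, so no such~$\cC$ exists.  If $s > 0$, Lemma~\ref{lem:lower}
  with $Z = S$ gives $\rho_{\cC}(x) \ge h(x)/s$.  This proves~\ref{m:ratio}.

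  Finally, for $D \in \{N,N+1\}$, consider the sequences~$y$ with
  $y[D]y[2D]\cdots = \theta$, and let $Y_D$ be the closure of the set of their
  suffixes.  By \ref{sample} and~\ref{c:N}, $Y_D \subseteq X$.  By~\ref{tm},
  $h(Y_D) = 1-1/D$.  Take an ergodic measure of maximal entropy on~$Y_N$.  By the
  ergodic theorem, it is the only limit measure of some $x \in Y_N$.  Then
  \begin{displaymath}
    s < h(x) = 1-\frac1N < 1-\frac1{N+1} \le h(X).
  \end{displaymath}
  So $h(X) > s$ and $x$ is not normal.  It is not ultimately periodic since
  $h(x) > 0$, and it is incompressible by~\ref{m:ratio}.  This
  proves~\ref{m:fail}.
\end{proof}

If one gives up periodic points, the lower bound holds for all sequences and
needs no assumption on the number of preimages.

\begin{corollary}
  For each unbounded non-decreasing~$g$, there is an intrinsically ergodic binary
  shift $X = X_F$ of positive entropy which satisfies \ref{m:sparse}
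  and~\ref{m:gaps} of Theorem~\ref{thm:main} and has the following property.  For
  each transducer~$\cT$ mapping $X$ into~$X$, bounded-to-one or not, and each
  $x \in X$, there is a constant~$c$ such that $|\cT(x[1..n])| \ge n-c$ for
  all~$n$.
\end{corollary}
\begin{proof}
  Take $X = X(\emptyset,\ell)$, where $\ell$ satisfies~\eqref{eq:growth},
  \ref{c:g} and~\ref{c:N} with $N = 2$.  Intrinsic ergodicity, positive entropy,
  \ref{m:sparse} and~\ref{m:gaps} follow as above.  No sequence of~$X$ is
  ultimately periodic, because $p_j(z) = \infty$ when $z$ has period~$j$.  As $P$
  is empty, the conclusion of Proposition~\ref{pro:pump} cannot hold.  Hence
  $n-|\cT(x[1..n])|$ is bounded above.
\end{proof}

\section{Outlook}

Theorem~\ref{thm:positive} covers the shifts whose \emph{allowed} blocks form a
context-free language.  Another natural step beyond sofic shifts is to ask that
the \emph{forbidden} blocks form a context-free language.  Our examples depend
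on the fast growth of the lengths~$\ell_j$ and say nothing about that case.  We
do not know whether the characterization holds there.

Proposition~\ref{pro:pump} is proved for the one-way transducers of~\cite{AC}.
Two-way and pushdown transducers also admit pumping arguments, and it would be
interesting to know whether the ratio in Theorem~\ref{thm:main} remains optimal
for them.

\end{document}
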